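\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Generalization and Stability Bounds for\\
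Stochastic Gradient Descent with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavy-ball momentum is a standard addition to stochastic gradient descent (SGD), but its worst-case effect on generalization has remained undetermined. We first determine it for bounded smooth Lipschitz losses. With $n$ samples, smoothness $\beta$, step-size $\alpha_0/t$, and momentum $\mu<1$, the worst-case generalization error after $T$ steps of SGD with momentum (SGDM) is of order $\min\{1,T^{\alpha_0\beta/(\alpha_0\beta+1-\mu)}/n\}$. We also find the exact order when the momentum is switched off at an arbitrary step, and for the step-sizes $\alpha_0/t^q$. The lower bounds hold for the generalization error itself, so no method of analysis can improve these rates. Then, for convex losses, we show that uniform stability has a sharp threshold at the step-size $2(1-\mu)^2/((1+\mu)\beta)$. Up to the threshold it is of order $T/n$. At every larger fixed step-size it is of order $T/n+\min\{1,T/n\}\sqrt T$, as if the loss were nonsmooth. Finally, for strongly convex losses, we obtain an $O(1/n)$ bound that is uniform in $T$ and in $\mu<1$.
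\end{abstract}

\noindent\textbf{Keywords:} uniform stability, generalization error, heavy-ball momentum, lower bounds, nonconvex learning

\section{Introduction}\label{sec:intro}

Large models are usually trained by stochastic gradient descent (SGD) with some form of momentum. The simplest form is the heavy-ball rule of \citet{Polyak}, which adds a fraction $\mu$ of the last displacement to each gradient step. Values such as $\mu=0.9$ are common in deep learning \citep{Sutskever}. We call this method SGDM.

A training algorithm must also produce models that perform well on new data. Uniform stability \citep{Bousquet} guarantees a small gap between training and test performance by limiting the influence of each training example. \citet{Hardt} bounded the uniform stability of SGD for convex and nonconvex losses, and raised the question of whether momentum harms it.

\citet{RK} studied this question for smooth Lipschitz losses. They introduced SGD with early momentum (SGDEM), which uses momentum only in the first $t_d$ steps, and proved that it generalizes over multiple epochs when $t_d$ is suitably small. Their bound does not vanish if momentum is used for a full epoch. More recently, \citet{LWY} proved that SGDM is stable on average for convex losses when the step-size is small enough. These results give sufficient conditions. They do not show whether momentum has to be switched off, how much it costs, or which restrictions on the step-size are needed. In this work, we answer these questions with matching upper and lower bounds.

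\subsection{Main Contributions}

In Section~\ref{sec:nonconvex}, we consider bounded, Lipschitz, $\beta$-smooth losses and the step-size $\alpha_0/t$. Let $u=\alpha_0\beta$ and $a=u/(1-\mu)$. For every $t_d\le T$, we prove that the worst-case generalization error of SGDEM is
\[
\Theta\Big(\min\Big\{1,\frac{\tau_\star}{n}\Big\}\Big),\qquad
\tau_\star=\max\Big\{T^{\frac{u}{1+u}},\ \big(T^u\,t_d^{\,a-u}\big)^{\frac1{1+a}}\Big\}.
\]
The upper bound replaces the exponential dependence on $t_d$ in the main theorem of \citet{RK} by a polynomial one. The lower bound shows that this dependence is exact. In particular, standard SGDM generalizes on this class if and only if $T=o(n^{1+1/a})$. For the step-size $\alpha_0/t^q$ with $0<q<1$, the exact order is $\min\{1,T/n\}$. To our knowledge, these lower bounds are new even for $\mu=0$, where they show that the nonconvex rate of \citet{Hardt} is optimal.

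In Section~\ref{sec:convex}, we consider convex losses and identify the critical step-size
\begin{equation}\label{eq:crit}
\alpha_\star=\frac{2(1-\mu)^2}{(1+\mu)\beta}.
\end{equation}
For $\alpha\le\alpha_\star$, SGDM is asymptotically as stable as it is on linear losses, up to a factor $1+\mu$. This range is $2(3-\mu)>4$ times as long as that of \citet{LWY}. It cannot be extended: for every $\alpha>\alpha_\star$, a smooth convex loss in five dimensions has uniform stability of order at least $\min\{1,T/n\}\sqrt T$.

In Section~\ref{sec:sconvex}, we give an $O(1/n)$ bound for strongly convex losses and every $\mu<1$.

\subsection{Related Work}

For nonconvex losses, \citet{Hardt} obtained the rate $T^{u/(1+u)}/n$ for SGD by conditioning on the first use of the replaced example. \citet{Yan} derived a stability recursion for momentum methods with constant step-size by expanding the iterate in past gradients. Our nonconvex upper bound is a short combination of these two ideas, and the main work is in the lower bound. \citet{Zhang} gave a lower bound of essentially $T^u/n^{1+u}$ on the uniform stability of SGD, which is smaller than ours (see also Remark~\ref{rem:zhang}). Lower bounds on the generalization error of multi-pass SGD are known for nonsmooth convex losses \citep{VKL}. From the literature on nonsmooth convex problems we borrow the use of exponentially many coordinates \citep{SSSS,Feldman,Amir} and the idea of storing the sample in the iterate \citep{SSK}. We also use a tensor-product feature map of the kind found in \citet{SS}.

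For convex losses, \citet{Chen} analyzed momentum methods on quadratics, and \citet{RK} gave a lower bound based on linear losses. The closest work is \citet{LWY}, which also covers Nesterov momentum. We compare the bounds after Corollary~\ref{cor:avg}. \citet{Attia} showed that a Hessian that varies along the trajectory makes Nesterov's method exponentially unstable when the momentum tends to one. Our convex construction also uses a varying Hessian, but the momentum is fixed and the variation comes from the sampling noise. The order that we obtain above $\alpha_\star$ is the one that \citet{Bassily} found for SGD on nonsmooth losses.

Quadratic Lyapunov functions and frequency-domain criteria are standard tools for proving convergence of momentum methods \citep{Lessard}, and \citet{LiD} applied them to the uniform stability of Nesterov's method on strongly convex problems. The number $\alpha_\star$ itself is not new. It is the limit, as the strong convexity tends to zero, of the sufficient condition for convergence that \citet[Theorem 3]{UPS} derived from the circle criterion. What we show is that it is necessary as well as sufficient for uniform stability of order $T/n$. The auxiliary sequence $\bw_t+\frac{\mu}{1-\mu}(\bw_t-\bw_{t-1})$ in our proofs appears in \citet{Ghadimi}.

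\medskip\noindent\textbf{Notation:} Vectors are bold, $\|\cdot\|$ is the Euclidean or operator norm, $\ind(\cdot)$ is an indicator, and $x_+=\max\{x,0\}$. Inequalities between vectors hold in each coordinate. We write $m=\mu/(1-\mu)$ and $\theta=(1+\mu)/(1-\mu)$.

\section{Problem and Assumptions}\label{sec:prelim}

A sample $\Sc=(z_1,\ldots,z_n)$ is drawn i.i.d.\ from a distribution $D$ on $\Zc$. The parameter $\bw$ ranges over a Euclidean space, and $\ell(\bw;z)$ is its loss on $z$. The true risk is $R(\bw)=\E_{z\sim D}[\ell(\bw;z)]$ and the empirical risk is $R_\Sc(\bw)=\frac1n\sum_i\ell(\bw;z_i)$.

\subsection{Generalization Error and Stability}

The generalization error of a randomized algorithm $A$ is $\epsilon_g=\E_{\Sc,A}[R(A(\Sc))-R_\Sc(A(\Sc))]$.

\begin{definition}
The uniform stability of $A$ is
$\epsilon_s=\sup\E_A[\ell(A(\Sc);z)-\ell(A(\Sc');z)]$,
where the supremum is over $z\in\Zc$ and over $\Sc,\Sc'\in\Zc^n$ that differ in at most one entry.
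\end{definition}

\begin{theorem}[{\citealp[Theorem 2.2]{Hardt}}]\label{thm:hrs}
For every distribution $D$, we have $\epsilon_g\le\epsilon_s$.
\end{theorem}

\subsection{SGDM and SGDEM}

Fix $\mu\in[0,1)$ and $1\le t_d\le T$, and let $\mu_t=\mu\ind(t\le t_d)$. Starting from $\bw_0=\bw_1=0$, SGDEM performs
\begin{equation}\label{eq:update}
\bw_{t+1}=\bw_t+\mu_t(\bw_t-\bw_{t-1})-\alpha_t\nabla\ell(\bw_t;z_{i_t}),\qquad t=1,\ldots,T,
\end{equation}
and returns $\bw_{T+1}$. The indices $i_t$ are independent and uniform on $\{1,\ldots,n\}$. SGDM is the case $t_d=T$, and SGD is the case $\mu=0$. The effective step-size is $\eta_t=\alpha_t/(1-\mu_t)$.

In all upper bounds, $\Sc$ and $\Sc'$ differ only at index $j$. We run \eqref{eq:update} on both with the same indices, mark the second run by primes, and put
\[
\bd_t=\bw_t-\bw'_t,\qquad \bv_t=\bd_t-\bd_{t-1},\qquad
\bg_t=\nabla\ell(\bw_t;z_{i_t})-\nabla\ell(\bw'_t;z'_{i_t}).
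\]
Then $\bd_1=\bv_1=0$, and
\begin{equation}\label{eq:diff}
\bv_{t+1}=\mu_t\bv_t-\alpha_t\bg_t,\qquad \bd_{t+1}=\bd_t+\bv_{t+1}.
\end{equation}

\subsection{Assumptions on Loss Function}

\begin{assumption}[Lipschitzness and smoothness]\label{as:ls}
For all $z$, $\bw$, and $\bw'$, we have $\|\nabla\ell(\bw;z)\|\le L$ and $\|\nabla\ell(\bw;z)-\nabla\ell(\bw';z)\|\le\beta\|\bw-\bw'\|$.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bd}
The loss takes values in $[0,M]$.
\end{assumption}

Assumption~\ref{as:bd} is used only for nonconvex losses, as in \citet{Hardt} and \citet{RK}.

\begin{remark}[Scaling]\label{rem:scale}
Replacing $\ell(\bw;z)$ by $\sigma^2\ell(\bw/\sigma;z)$ preserves convexity and $\beta$. It multiplies $L$ and the iterates by $\sigma$, and it multiplies $M$, $\epsilon_g$, and $\epsilon_s$ by $\sigma^2$. In a lower bound, it is therefore enough to bound the Lipschitz constant and the range of the loss independently of $n$, $T$, and $t_d$.
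\end{remark}

\section{Smooth Lipschitz Loss}\label{sec:nonconvex}

In this section, $\alpha_t=\alpha_0/t^q$ with $q\in(0,1]$. We put $u=\alpha_0\beta$, $a=u/(1-\mu)$, and
\begin{equation}\label{eq:taustar}
\tau_\star=\begin{cases}
\max\big\{T^{\frac{u}{1+u}},\ (T^u\,t_d^{\,a-u})^{\frac1{1+a}}\big\},&q=1,\\
T,&q<1.
\end{cases}
\end{equation}
We show that, in the worst case, SGDEM memorizes the examples that it draws in roughly the first $\tau_\star$ steps.

\subsection{Uniform Stability Bound}

\begin{theorem}\label{thm:ncupper}
Suppose that $\ell$ satisfies Assumptions~\ref{as:ls} and~\ref{as:bd}. For every $\mu\in[0,1)$ and $1\le t_d\le T$, SGDEM satisfies
\[
\epsilon_g\le\epsilon_s\le2\Big(M+\frac{L^2}{\beta}\Big)\min\Big\{1,\frac{\tau_\star}{n}\Big\}.
\]
\end{theorem}

\begin{proof}
The two runs agree until $j$ is drawn, so $\epsilon_s\le M\min\{1,T/n\}$. This settles $q<1$, and also $q=1$ when $\tau_\star\ge n$. Now let $q=1$. Solving \eqref{eq:diff} gives
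\[
\bd_{t+1}=-\sum_{k=1}^t\alpha_k\Big(\sum_{p=k}^t\prod_{l=k+1}^p\mu_l\Big)\bg_k .
\]
Since $\mu_l$ is nonincreasing, the factor in parentheses is at most $1/(1-\mu_k)$. Hence $\|\bd_t\|\le B_t:=\sum_{k<t}\eta_k\|\bg_k\|$. Assumption~\ref{as:ls} then gives
\[
B_{t+1}\le(1+\beta\eta_t)B_t+2L\eta_t\ind(i_t=j).
\]
Fix an integer $1\le\tau\le T$, and let $\mathcal E$ be the event that $j$ is not drawn in the first $\tau$ steps. Its complement has probability at most $\tau/n$, and $B_{\tau+1}=0$ on $\mathcal E$. For $t>\tau$, the numbers $b_t=\E[B_t\ind(\mathcal E)]+2L/(\beta n)$ satisfy $b_{t+1}\le e^{\beta\eta_t}b_t$. Also $\beta\eta_t=(u+(a-u)\ind(t\le t_d))/t$. Comparing sums with integrals, we obtain
\begin{equation}\label{eq:Pi}
\epsilon_s\le\frac{\tau M}{n}+\frac{2L^2}{\beta n}\Pi(\tau),\qquad
\Pi(\tau):=\Big(\frac T\tau\Big)^u\max\Big\{1,\frac{t_d}{\tau}\Big\}^{a-u}.
\end{equation}
The function $\Pi$ is decreasing, $\Pi(\tau_\star)=\tau_\star$, and $1\le\tau_\star\le T$. Taking $\tau=\lceil\tau_\star\rceil\le2\tau_\star$ and using Theorem~\ref{thm:hrs} completes the proof.
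\end{proof}

\begin{remark}
The bound of \citet{RK} has a free parameter $\tilde t\le t_d$. It contains the term $\tilde tM/n$ and a term that is exponential in $\mu(t_d-\tilde t)$, so for fixed $\mu>0$ it does not tend to zero when $t_d\ge n$. Theorem~\ref{thm:ncupper} gives $O(n^{-1/(1+a)})$ for any fixed number of epochs, with momentum used throughout. The $\Omega(T/n)$ lower bounds proved in that paper use $\mu=1$ or step-sizes that are bounded below on a fixed fraction of the run. They do not extend to $\alpha_t=\alpha_0/t$ with $\mu<1$.
\end{remark}

\subsection{Matching Lower Bound on Generalization Error}

An unstable algorithm may still generalize. We therefore prove the lower bound for $\epsilon_g$, which implies the same bound for $\epsilon_s$.

\begin{theorem}\label{thm:nclower}
Fix $\alpha_0,\beta,L,M>0$, $q\in(0,1]$, and $\mu\in[0,1)$. There are $c>0$ and $T_0$, depending only on these parameters, with the following property. For all $n\ge1$, $T\ge T_0$, and $1\le t_d\le T$, there are a loss satisfying Assumptions~\ref{as:ls} and~\ref{as:bd} and a distribution $D$ for which SGDEM has
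\[
\epsilon_g\ge c\,\min\Big\{1,\frac{\tau_\star}{n}\Big\}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:nc}.
\end{proof}

The construction works as follows. Each example drawn in the first $\tau\approx\tau_\star$ steps leaves a mark of size at least about $\alpha_\tau$ in a coordinate of its own. These marks cannot all be enlarged to constant size, because the gradients are bounded. The loss therefore converts the whole set of marks into one vector of length about $\alpha_\tau$, whose direction records the set. A region of curvature $-\beta$ stretches this vector to constant length. A last term reads the vector and lowers the loss of every recorded example.

\begin{corollary}\label{cor:nc}
Fix the parameters in Theorem~\ref{thm:nclower}, and let $\epsilon_g^\star$ be the supremum of $\epsilon_g$ over all dimensions, distributions, and losses satisfying Assumptions~\ref{as:ls} and~\ref{as:bd}. For $T\ge T_0$, we have $\epsilon_g^\star=\Theta(\min\{1,\tau_\star/n\})$. In particular, as $n\to\infty$:
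\begin{enumerate}
\item for SGDM with $q=1$, $\epsilon_g^\star\to0$ if and only if $T=o\big(n^{1+(1-\mu)/(\alpha_0\beta)}\big)$;
\item for $q<1$ and any $t_d$, $\epsilon_g^\star\to0$ if and only if $T=o(n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:ncupper} and~\ref{thm:nclower}. For $q=1$ and $t_d=T$, we have $\tau_\star=T^{a/(1+a)}$.
\end{proof}

Corollary~\ref{cor:nc} also gives the exact benefit of early momentum. Let $q=1$, and let $\tau_0=T^{u/(1+u)}$ be the value of $\tau_\star$ for SGD. Then
\[
\tau_\star=\tau_0\max\{1,t_d/\tau_0\}^{\mu u/(1-\mu+u)}.
\]
Thus momentum does not change the rate as long as $t_d=O(\tau_0)$, which is the order of $t_d$ chosen by \citet{RK}. Beyond that point its cost is polynomial.

\begin{remark}\label{rem:zhang}
The arXiv version of \citet{Zhang} states the upper bound $\epsilon_s=O(T^u\log n/n^{1+u})$ for SGD with uniform sampling and $T>n$. At $T=2n$ this is $O(\log n/n)$, whereas Theorem~\ref{thm:nclower} with $\mu=0$ gives $\Omega(n^{-1/(1+u)})$. That upper bound therefore cannot hold for all smooth Lipschitz losses.
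\end{remark}

\section{Convex Loss}\label{sec:convex}

From now on $t_d=T$. We use the following inequality \citep[Theorems 2.1.5 and 2.1.12]{Nesterov}. If $f$ is $\beta$-smooth and $\gamma$-strongly convex with $\gamma\ge0$, then $\bd=\bw-\bw'$ and $\bg=\nabla f(\bw)-\nabla f(\bw')$ satisfy
\begin{equation}\label{eq:coco}
\ip{\bd}{\bg}\ge\frac{\beta\gamma}{\beta+\gamma}\|\bd\|^2+\frac1{\beta+\gamma}\|\bg\|^2 .
\end{equation}

\subsection{Uniform Stability Bound}

We measure the difference between the two runs by the seminorm $V$ defined by
\[
V(\bd,\bv)^2=\|\bd+m\bv\|^2+\frac{\mu}{(1-\mu)^2}\|\bv\|^2=\|\bd\|^2+2m\ip\bd\bv+m\theta\|\bv\|^2 .
\]
It does not depend on the step-size. We write $V_t=V(\bd_t,\bv_t)$.

\begin{lemma}\label{lem:energy}
Let $\bv^+=\mu\bv-\alpha\bg$, $\bd^+=\bd+\bv^+$, and $\eta=\alpha/(1-\mu)$. Then
\begin{equation}\label{eq:energy}
V(\bd^+,\bv^+)^2=V(\bd,\bv)^2-2\eta\ip\bd\bg+\theta\eta^2\|\bg\|^2-\mu\theta\|\bv+\eta\bg\|^2 .
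\end{equation}
Adding a vector $\be$ to $\bg$ changes $V(\bd^+,\bv^+)$ by at most $\sqrt{1+\mu}\,\eta\|\be\|$. Moreover, $\|\bd\|\le\sqrt{1+\mu}\,V(\bd,\bv)$.
\end{lemma}

\begin{proof}
We have $\bd^++m\bv^+=\bd+m\bv-\eta\bg$. The two terms in the definition of $V^2$ therefore change by
\[
-2\eta\ip\bd\bg-2m\eta\ip\bv\bg+\eta^2\|\bg\|^2
\quad\text{and}\quad
-\mu\theta\|\bv\|^2-2\mu m\eta\ip\bv\bg+\mu\eta^2\|\bg\|^2 .
\]
Adding them and using $m(1+\mu)=\mu\theta$ and $1+\mu=\theta-\mu\theta$ gives \eqref{eq:energy}. The second claim follows from $V(\alpha\be,\alpha\be)=\sqrt{1+\mu}\,\eta\|\be\|$. For the third, apply the Cauchy--Schwarz inequality to $\|\bd\|\le\|\bd+m\bv\|+\sqrt\mu\cdot\frac{\sqrt\mu}{1-\mu}\|\bv\|$.
\end{proof}

\begin{theorem}\label{thm:cvxupper}
Suppose that $\ell(\cdot;z)$ is convex for all $z$ and satisfies Assumption~\ref{as:ls}. For every $\mu\in[0,1)$ and all step-sizes $\alpha_t>0$, SGDM satisfies
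\[
\epsilon_s\le\frac{2(1+\mu)L^2}{1-\mu}\Bigg[\frac1n\sum_{t=1}^T\alpha_t+\min\Big\{1,\frac Tn\Big\}\Big(\frac{1}{1-\mu}\sum_{t=1}^T\alpha_t(\alpha_t-\alpha_\star)_+\Big)^{1/2}\Bigg],
\]
where $\alpha_\star$ is given by \eqref{eq:crit}. The second term vanishes if $\alpha_t\le\alpha_\star$ for all $t$.
\end{theorem}

\begin{proof}
If $i_t\ne j$, then \eqref{eq:energy} and \eqref{eq:coco} with $\gamma=0$ give
\begin{equation}\label{eq:nohit}
V_{t+1}^2-V_t^2\le\Big(\theta\eta_t^2-\frac{2\eta_t}\beta\Big)\|\bg_t\|^2=\frac{1+\mu}{(1-\mu)^3}\alpha_t(\alpha_t-\alpha_\star)\|\bg_t\|^2 .
\end{equation}
This is at most $b_t:=4L^2(1+\mu)(1-\mu)^{-3}\alpha_t(\alpha_t-\alpha_\star)_+$. If $i_t=j$, we apply Lemma~\ref{lem:energy} with $\bg=0$ and $\be=\bg_t$ to obtain
\begin{equation}\label{eq:hit}
V_{t+1}\le V_t+\sqrt{1+\mu}\,\eta_t\|\bg_t\| .
\end{equation}
Since $\sqrt{(x+y)^2+b}\le\sqrt{x^2+b}+y$ for $x,y,b\ge0$, induction yields
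\[
V_{T+1}\le\Big(\sum_{t=1}^Tb_t\Big)^{1/2}+2L\sqrt{1+\mu}\sum_{t=1}^T\eta_t\ind(i_t=j).
\]
Also, $V_{T+1}=0$ unless $j$ is drawn, which has probability at most $\min\{1,T/n\}$. We take expectations and use that the two losses differ by at most $L\sqrt{1+\mu}\,V_{T+1}$.
\end{proof}

With a constant step-size $\alpha$, the linear losses $\pm Lw$ give
\begin{equation}\label{eq:linear}
\epsilon_s\ge\frac{2\alpha L^2}{n}\sum_{k=0}^{T-1}(T-k)\mu^k,
\end{equation}
as computed by \citet{RK}. The right side is asymptotic to $2\alpha L^2T/((1-\mu)n)$ as $T\to\infty$. For $\alpha\le\alpha_\star$, Theorem~\ref{thm:cvxupper} is thus asymptotically tight up to the factor $1+\mu$.

Below the threshold, the argument does not need Lipschitzness. It also bounds the on-average model stability of \citet{LeiYing}.

\begin{corollary}\label{cor:avg}
Let $\ell(\cdot;z)$ be nonnegative, convex, and $\beta$-smooth, and let $\alpha_t=\alpha\le\alpha_\star$. Let $\Sc'$ be obtained from $\Sc\sim D^n$ by redrawing $z_j$. Then
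\[
\E\|\bw_{T+1}-\bw'_{T+1}\|^2\le\frac{16(1+\mu)^2\alpha^2\beta}{(1-\mu)^2\,n}\Big(1+\frac Tn\Big)\sum_{t=1}^T\E[R_\Sc(\bw_t)].
\]
\end{corollary}

\begin{proof}
Let $G_t=\|\nabla\ell(\bw_t;z_j)-\nabla\ell(\bw'_t;z'_j)\|$, which is determined before $i_t$ is drawn. By \eqref{eq:nohit} and \eqref{eq:hit},
\[
\|\bd_{T+1}\|\le\theta\alpha\sum_t\ind(i_t=j)G_t=\frac{\theta\alpha}{n}\sum_tG_t+\theta\alpha\sum_t\Big(\ind(i_t=j)-\frac1n\Big)G_t .
\]
The last sum consists of martingale differences, so $\E\|\bd_{T+1}\|^2\le2\theta^2\alpha^2(T/n^2+1/n)\sum_t\E[G_t^2]$. A nonnegative $\beta$-smooth function satisfies $\|\nabla\ell\|^2\le2\beta\ell$. By symmetry, $\E[G_t^2]\le8\beta\,\E[R_\Sc(\bw_t)]$.
\end{proof}

\citet{LWY} bound the same quantity for $\alpha\le\alpha_\star/(2(3-\mu))$. Up to absolute constants, their bound has the factor $(1-\mu)^{-3}+(1-\mu)^{-2}T/n$ where Corollary~\ref{cor:avg} has $(1-\mu)^{-2}(1+T/n)$.

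\subsection{Instability above the Critical Step-Size}

\begin{theorem}\label{thm:cvxlower}
Fix $\beta,L>0$, $\mu\in(0,1)$, and a constant step-size $\alpha>\alpha_\star$. There are $c>0$ and $T_0$, depending only on these parameters, such that for all $n\ge2$ and $T\ge T_0$, some convex loss on $\R^5$ satisfying Assumption~\ref{as:ls} gives SGDM the uniform stability
\[
\epsilon_s\ge c\,\min\Big\{1,\frac Tn\Big\}\sqrt T .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cvx}.
\end{proof}

The mechanism is an overshoot. A heavy ball tracking a slowly oscillating target has an in-phase response larger than the target when the step-size exceeds $\alpha_\star$. In our loss, sampling noise moves the target, and a coordinate $r$ sets its amplitude. On average the overshoot increases $r$. Thus $r$ stays at zero in one run, while a single draw of the replaced example keeps the time average of $r$ away from zero in the other. A weak spring turns this lasting difference into a displacement of order $\sqrt T$.

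\begin{corollary}\label{cor:threshold}
Fix $\alpha,\beta,L>0$ and $\mu\in(0,1)$. For $n\ge2$ and large $T$, the supremum of $\epsilon_s$ over convex losses satisfying Assumption~\ref{as:ls} is
\[
\Theta\Big(\frac Tn\Big)\ \text{ if }\alpha\le\alpha_\star,\qquad
\Theta\Big(\frac Tn+\min\Big\{1,\frac Tn\Big\}\sqrt T\Big)\ \text{ if }\alpha>\alpha_\star .
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:cvxupper} and~\ref{thm:cvxlower} with \eqref{eq:linear}.
\end{proof}

The range of $T$ in which the worst-case $\epsilon_s$ vanishes thus drops from $o(n)$ to $o(n^{2/3})$ at $\alpha_\star$. This happens well before the deterministic method stops converging. For $\mu=0.9$ we have $\alpha_\star\beta\approx0.0105$, while the deterministic method converges on smooth convex functions whenever $\alpha\beta<2(1-\mu)=0.2$ \citep{Ghadimi}.

\section{Strongly Convex Loss}\label{sec:sconvex}

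A strongly convex function is not globally Lipschitz, so we bound the gradients only where the algorithm can go.

\begin{assumption}[Strong convexity]\label{as:sc}
For all $z$, the loss $\ell(\cdot;z)$ is $\beta$-smooth and $\gamma$-strongly convex with $\gamma>0$. Its gradient has norm at most $L$ on a convex set that contains the iterates of all runs.
\end{assumption}

\begin{theorem}\label{thm:sc}
Suppose that $\ell$ satisfies Assumption~\ref{as:sc}. For every $\mu\in[0,1)$, every constant step-size $\alpha\le\frac{2(1-\mu)^2}{(1+\mu)(\beta+\gamma)}$, and every $T$, SGDM satisfies
\[
\epsilon_s\le\frac{2(2+\mu)L^2(\beta+\gamma)}{n\beta\gamma}.
\]
\end{theorem}

\begin{proof}
Put $\tilde\gamma=\beta\gamma/(\beta+\gamma)$. The condition on $\alpha$ says that $\theta\eta\le2/(\beta+\gamma)$. Let $(\bd,\bg)$ satisfy \eqref{eq:coco}, so that $-2\eta\ip\bd\bg+\theta\eta^2\|\bg\|^2\le-2\eta\tilde\gamma\|\bd\|^2$. By \eqref{eq:energy}, one step decreases $V^2$ by at least
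\[
Q=2\eta\tilde\gamma\|\bd\|^2+\mu\theta\|\bv+\eta\bg\|^2 .
\]
We also have $V(\bd,-\eta\bg)^2=\|\bd\|^2+m(-2\eta\ip\bd\bg+\theta\eta^2\|\bg\|^2)\le\|\bd\|^2$. The triangle and Cauchy--Schwarz inequalities give
\[
V(\bd,\bv)^2\le\big(\|\bd\|+\sqrt{m\theta}\,\|\bv+\eta\bg\|\big)^2\le\Big(\frac1{2\eta\tilde\gamma}+\frac1{1-\mu}\Big)Q\le\frac{2+\mu}{1+\mu}\cdot\frac{Q}{2\eta\tilde\gamma},
\]
where the last step uses $2\theta\eta\tilde\gamma\le4\beta\gamma/(\beta+\gamma)^2\le1$. Hence the step multiplies $V$ by at most $1-\rho$, with $\rho=\frac{1+\mu}{2+\mu}\eta\tilde\gamma$.

Now write $\bg_t$ as $\nabla\ell(\bw_t;z_{i_t})-\nabla\ell(\bw'_t;z_{i_t})$ plus a vector of norm at most $2L\ind(i_t=j)$. By Lemma~\ref{lem:energy},
\[
V_{t+1}\le(1-\rho)V_t+2L\sqrt{1+\mu}\,\eta\,\ind(i_t=j).
\]
Therefore $\E\|\bd_{T+1}\|\le2L(1+\mu)\eta/(n\rho)=2(2+\mu)L/(n\tilde\gamma)$. Multiplying by $L$ completes the proof.
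\end{proof}

\begin{remark}
The gradient bound in Assumption~\ref{as:sc} holds on a ball whenever $G=\sup_z\|\nabla\ell(0;z)\|$ is finite. Indeed, the same contraction with $\bd=\bw_t$ and $\be=\nabla\ell(0;z_{i_t})$ gives $\|\bw_t\|\le(2+\mu)G/\tilde\gamma$. The strongly convex bound of \citet{RK} requires $\mu<\alpha\tilde\gamma/3\le1/6$, but it allows a projection step, which Theorem~\ref{thm:sc} does not. \citet{LWY} note that their on-average analysis can be extended to strongly convex losses.
\end{remark}

\section{Conclusions and Future Work}

We have determined the order of the worst-case generalization error of SGDM and SGDEM on bounded smooth Lipschitz losses under polynomially decaying step-sizes. With the step-size $\alpha_0/t$, momentum need not be switched off, and its cost is that of dividing $\alpha_0$ by $1-\mu$ while it is in use. For convex losses, uniform stability changes from the smooth rate to the nonsmooth rate exactly at $\alpha_\star$.

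Our results assume $\mu<1$, sampling with replacement, and no projection. The constants in the lower bounds depend on the fixed parameters, and we have not optimized them. The loss in Theorem~\ref{thm:nclower} has dimension exponential in $n^2$, and we do not know whether polynomial dimension suffices. Theorem~\ref{thm:cvxlower} concerns uniform stability. Whether the generalization error of convex losses has the same threshold remains open.

\appendix

\paragraph{Content of the appendix.} Appendix~\ref{app:nc} proves the nonconvex lower bound, and Appendix~\ref{app:cvx} proves the convex one. Notation introduced in an appendix is local to it.

\section{Proof of Theorem~\ref{thm:nclower}}\label{app:nc}

Dividing the loss by $\beta$ and multiplying the step-sizes by $\beta$, we may assume that $\beta=1$ and $\alpha_t=u/t^q$. Constants may depend on $u$, $q$, and $\mu$, but not on $n$, $T$, $t_d$, or the integer $\tau$ below. We continue the iteration beyond step $T$ when convenient. We begin with a scalar growth estimate.

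\begin{lemma}\label{lem:growth}
Let $1\le s\le t'$. Suppose that $r_s>0$, $r_s\ge r_{s-1}$, and
$r_{t+1}-r_t\ge\mu_t(r_t-r_{t-1})+\frac utr_t$ for $s\le t<t'$. Then, for a constant $c>0$,
\[
r_{t'}\ge c\,r_s\Big(\frac{t'}s\Big)^u\max\Big\{1,\frac{\min\{t_d,t'\}}{s}\Big\}^{a-u}.
\]
\end{lemma}

\begin{proof}
In the variables $r_t$ and $v_t=r_t-r_{t-1}$, the recursion has nonnegative coefficients. We may thus assume that it holds with equality and that $v_s=0$. Then $r_t$ is nondecreasing. Since $t/k\le1+t-k$ for $1\le k\le t$,
\[
0\le v_t\le r_t\sum_{k=s}^{t-1}\mu^{t-1-k}\frac uk\le\frac{ur_t}{t}\sum_{l\ge1}(l+1)\mu^{l-1}.
\]
Hence $X_t=r_t+mv_t$ satisfies $r_t\le X_t\le(1+C/t)r_t$ for a constant $C$. For $t\le t_d$,
\[
X_{t+1}=X_t+\frac atr_t\ge\Big(1+\frac a{t+C}\Big)X_t .
\]
We use this for $s\le t<\min\{t_d,t'\}$, and we use $r_{t+1}\ge(1+u/t)r_t$ for the remaining steps. The claim follows from $\ln(1+x)\ge x-x^2/2$ for $x\ge0$.
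\end{proof}

\paragraph{The loss.}
Let $D$ be uniform on $\Zc=\{1,\ldots,4n^2\}$. The parameter is $\bw=(h,\bx,\by)$. The scalar $h$ serves as a clock, $\bx$ has one coordinate for each $z\in\Zc$, and $\by$ has one coordinate for each subset $\Ac\subseteq\Zc$. Let $P_z$ be the projection onto the coordinates with $z\in\Ac$.

Fix two $C^\infty$ functions on $\R$. The function $\chi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$. The function $\phi$ is nonincreasing, is constant on $(-\infty,-1]$, vanishes on $[2,\infty)$, and has $\phi'=-1$ on $[0,1]$. With $\vartheta=\frac\pi2\chi$, define
\[
\Psi(\bx)_\Ac=\prod_{z\in\Ac}\sin\vartheta(x_z)\prod_{z\notin\Ac}\cos\vartheta(x_z),\qquad
B(\bx,\by)=\big(1-\chi(\|\by\|)\big)\big(2-\ip{\by}{\Psi(\bx)}\big).
\]
The vector $\Psi(\bx)$ is the tensor product of the unit vectors $(\cos\vartheta(x_z),\sin\vartheta(x_z))$. It is therefore a nonnegative unit vector. It follows that $0\le B\le4$, and $B=0$ for $\|\by\|\ge2$.

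The derivatives of $\Psi$ are bounded independently of the dimension. To see this, let $\Psi^z$ and $\Psi^{z,z'}$ be obtained by rotating the indicated factors by $\pi/2$. Together with $\Psi$, these vectors are orthonormal. Writing $\vartheta'_z=\vartheta'(x_z)$ and $\vartheta''_z=\vartheta''(x_z)$, the first two derivatives in a direction $\be$ are
\[
\sum_z\vartheta'_ze_z\Psi^z
\quad\text{and}\quad
\sum_z\vartheta''_ze_z^2\Psi^z-\sum_z(\vartheta'_ze_z)^2\Psi+2\sum_{z<z'}\vartheta'_z\vartheta'_{z'}e_ze_{z'}\Psi^{z,z'}.
\]
Their norms are at most absolute multiples of $\|\be\|$ and $\|\be\|^2$. Hence the first two derivatives of $B$ are also bounded by absolute constants.

For $0<\varepsilon<1/2$, let
\[
G(\bw;z)=\phi(h-1)+(1-\chi(h))\phi(x_z)+\varepsilon^2\chi(h)\Big(B\Big(\frac\bx\varepsilon,\frac\by\varepsilon\Big)-4\Big)-\chi\Big(\frac{\|P_z\by\|}2\Big).
\]
There is an absolute constant $C_0\ge1$ that bounds the Lipschitz constants of $\Psi$ and $B$, as well as $|G|$, $\|\nabla G\|$, and $\|\nabla^2G\|$. Define the continuous function
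\[
p(r)=\begin{cases}
r/2,&0\le r\le2\varepsilon,\\
r-\varepsilon,&2\varepsilon\le r\le1,\\
1-\varepsilon,&1\le r\le4,\\
(1-\varepsilon-(r-4)/2)_+,&r\ge4,
\end{cases}
\]
and put $F(\by)=\int_0^{\|\by\|}p(r)\,dr$. Given a large integer $\tau$ with $\alpha_\tau\le1$, to be chosen below, our loss is
\[
\ell(\bw;z)=\kappa G(\bw;z)-F(\by),\qquad \kappa=\frac{1-\mu}{16C_0^2},\qquad\varepsilon=\frac{\kappa\alpha_\tau}2 .
\]

The loss and its gradient are bounded by absolute constants. We check that it is $1$-smooth. Its gradient is continuous. Except at finitely many values of $r=\|\by\|$, the Hessian of $F$ exists and has eigenvalues $p'(r)$ and $p(r)/r$. For $r<2\varepsilon$ or $r>2$, these are at most $1/2$ in absolute value, and $\kappa\|\nabla^2G\|\le1/2$. For $2\varepsilon<r<2$, they lie in $[0,1]$ and $G$ does not depend on $\by$, so $\nabla^2\ell$ is block diagonal with norm at most $1$. After adding a constant and applying Remark~\ref{rem:scale}, the loss satisfies Assumptions~\ref{as:ls} and~\ref{as:bd}.

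\paragraph{The clock.}
We start at a point $(h_1,0,0)$ that does not depend on the data. A translation moves it to the origin. We have
\[
-\partial_h\ell=\kappa\big[-\phi'(h-1)+\chi'(h)\phi(x_z)+\varepsilon^2\chi'(h)(4-B)\big]\ge0,
\]
so $h_t$ is nondecreasing. The right side is at least $\kappa$ for $h\in[1,2]$, and it equals $-\kappa\phi'(h-1)$ for $h\le1$. Consider \eqref{eq:update} for the scalar loss $\kappa\phi(h-1)$ alone. The map $h_1\mapsto h_\tau$ is continuous, sends $0$ to $0$, and sends $1$ to a value at least $1$. We choose $h_1\in[0,1]$ so that $h_\tau=1$. In every run on $\ell$, we then have $h_t\le1$ for $t\le\tau$ and $h_\tau=1$.

\paragraph{The recorded examples.}
Let $\Ic=\{z_{i_1},\ldots,z_{i_\tau}\}$, and regard $\Sc$ also as a subset of $\Zc$. The term containing $B$ contributes to $\partial\ell/\partial x_z$ only if $h>1$ and $\varepsilon<x_z<2\varepsilon$. Hence $x_z$ stays at $0$ for $z\notin\Sc$. If $z\in\Ic$ is first drawn at step $t\le\tau$, then this step moves $x_z$ from $0$ to $\kappa\alpha_t\ge2\varepsilon$. Afterwards $-\partial\ell/\partial x_z\ge0$, so $x_z$ never decreases. For $t>\tau$, the vector $\Psi(\bx_t/\varepsilon)$ is therefore supported on the sets $\Ac$ with $\Ic\subseteq\Ac\subseteq\Sc$. Next,
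\begin{equation}\label{eq:yforce}
-\nabla_\by\ell=\frac{p(\|\by\|)}{\|\by\|}\by+\kappa\varepsilon\chi(h)\Big(1-\chi\Big(\frac{\|\by\|}\varepsilon\Big)\Big)\Psi\Big(\frac\bx\varepsilon\Big)+\Lambda\by,
\end{equation}
where $\Lambda=\Lambda(\bw,z)$ is a nonnegative diagonal matrix that collects the two terms containing $\chi'$. By induction, $\by_t$ is nonnegative, nondecreasing in each coordinate, and supported on the same sets. Thus, for all $t$,
\begin{equation}\label{eq:support}
P_z\by_t=\by_t\ \text{ for }z\in\Ic,\qquad P_z\by_t=0\ \text{ for }z\notin\Sc .
\end{equation}

\paragraph{Initial growth of $\by$.}
For $s\ge\tau$, let $s^+$ be the first $t$ with $\sum_{k=s}^{t-1}\alpha_k\ge1$. We call the passage from $s$ to $s^+$ a round. A round has at least $1/\alpha_\tau$ steps, and its step-sizes sum to at most $2$.

Let $t_1$ be the time $\lceil1/\kappa\rceil$ rounds after $\tau$, and let $t_2=t_1^+$ and $t_3=t_2^+$. For $t\ge t_1$ we have $h_t\ge2$, so $\chi(h_t)=1$ and $\|\nabla_\bx\ell\|\le C_0\kappa\varepsilon$. Also, $\|\bx_{t_1}-\bx_{t_1-1}\|$ is bounded by a constant, because the gradients are. Summing the increments of $\bx$ gives
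\[
\|\bx_t-\bx_{t_2}\|\le C\mu^{1/\alpha_\tau}+\frac{4C_0\kappa\varepsilon}{1-\mu}\le\frac{\varepsilon}{2C_0},\qquad t_2\le t\le t_3,
\]
for large $\tau$, since $\mu^{1/\alpha_\tau}/\alpha_\tau\to0$. With $\be=\Psi(\bx_{t_2}/\varepsilon)$, we get $\ip{\Psi(\bx_t/\varepsilon)}{\be}\ge1/2$ on this interval. If $\|\by_{t_3}\|\le\varepsilon$, then \eqref{eq:yforce} gives $\ip{\by_{t+1}-\by_t}{\be}\ge\alpha_t\kappa\varepsilon/2$ for $t_2\le t<t_3$. So in either case
\begin{equation}\label{eq:seed}
\|\by_{t_3}\|\ge\kappa\varepsilon/2 .
\end{equation}
Since $p(r)\ge r/8$ on $[0,4]$, equation \eqref{eq:yforce} also gives $\by_{t+1}-\by_t\ge\alpha_t\by_t/8$ while $\|\by_t\|\le4$. Hence
\begin{equation}\label{eq:round}
\|\by_{s^+}\|\ge\min\big\{4,\tfrac98\|\by_s\|\big\},\qquad s\ge\tau .
\end{equation}

\paragraph{Amplification.}
We now choose $\tau$ of order $\tau_\star$ so that every run satisfies
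\begin{equation}\label{eq:goal}
h_{T+1}\ge2,\qquad\|\by_{T+1}\|\ge4 .
\end{equation}
For $q<1$, take $\tau=\lfloor T/2\rfloor$. By \eqref{eq:seed} and \eqref{eq:round}, $O(\log(1/\varepsilon))=O(\log T)$ rounds suffice. There are $\Omega(T^{1-q})$ rounds between $\tau$ and $T$, so \eqref{eq:goal} holds for large $T$.

For $q=1$, a round multiplies the time by at most $e^{2/u}$. By \eqref{eq:seed} and \eqref{eq:round}, there is a constant integer $K$ with two properties. First, $s=K\tau$ satisfies $s\ge t_3$ and $\|\by_s\|\ge2\varepsilon$. Second, $\|\by_t\|\ge1$ implies $\|\by_{Kt}\|\ge4$. Let $t'=\lfloor T/K\rfloor$ and suppose that $\tau\le\tau_\star$. Since $\tau_\star\le T^{a/(1+a)}$, we have $s\le t'$ for large $T$. It remains to arrange that $\|\by_{t'}\|\ge1$.

Suppose that $\|\by_{t'}\|<1$. Put $\be=\by_s/\|\by_s\|\ge0$ and $r_t=\ip{\by_t}{\be}-\varepsilon$, so that $r_s\ge\varepsilon$. For $s\le t\le t'$, we have $2\varepsilon\le\|\by_t\|<1$, and \eqref{eq:yforce} gives
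\[
\ip{-\nabla_\by\ell(\bw_t;z_{i_t})}{\be}\ge\Big(1-\frac\varepsilon{\|\by_t\|}\Big)\ip{\by_t}{\be}\ge r_t .
\]
So Lemma~\ref{lem:growth} applies. We have $\varepsilon=\kappa u/(2\tau)$, $t'\ge T/(2K)$, and $\min\{t_d,t'\}\ge t_d/(2K)$. With $\Pi$ as in \eqref{eq:Pi}, we obtain
\[
r_{t'}\ge c_1\frac{\Pi(\tau)}\tau\ge c_1\frac{\tau_\star}\tau
\]
for a constant $c_1\in(0,1]$ that does not depend on $\tau$. The choice $\tau=\lfloor c_1\tau_\star\rfloor$ gives $r_{t'}\ge1$, a contradiction. Since $\tau_\star\ge T^{u/(1+u)}$, this $\tau$ is as large as required once $T\ge T_0$. This proves \eqref{eq:goal}.

\paragraph{The generalization error.}
By \eqref{eq:goal}, the only term of $\ell(\bw_{T+1};z)$ that depends on $z$ is $-\kappa\chi(\|P_z\by_{T+1}\|/2)\in[-\kappa,0]$. By \eqref{eq:support} and \eqref{eq:goal}, it equals $-\kappa$ on $\Ic$ and $0$ outside $\Sc$. Therefore
\[
R(\bw_{T+1})-R_\Sc(\bw_{T+1})\ge\kappa\Big(\frac{|\{i_1,\ldots,i_\tau\}|}{n}-\frac{n}{4n^2}\Big).
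\]
The first fraction has mean $1-(1-1/n)^\tau\ge\frac12\min\{1,\tau/n\}$, and the second is at most $\frac14\min\{1,\tau/n\}$. Hence $\epsilon_g\ge\frac\kappa4\min\{1,\tau/n\}$. \qed

\section{Proof of Theorem~\ref{thm:cvxlower}}\label{app:cvx}

Constants $C$ depend only on $\alpha$, $\beta$, and $\mu$. We use a small parameter $\kappa>0$, which is chosen last and independently of $n$ and $T$. Constants $C_\kappa$ may also depend on $\kappa$. Put $\eta=\alpha/(1-\mu)$. Since $\alpha>\alpha_\star$ and $\mu>0$, we can fix $b<\beta$ with
\begin{equation}\label{eq:b}
\frac{2(1-\mu)^2}{1+\mu}<\alpha b<2(1+\mu).
\end{equation}

\paragraph{Linear response.}
Iterates and forcing terms are extended by zero to $t\le0$, and $*$ denotes convolution. Let $(\Delta x)_t=(x_{t+1}-(1+\mu)x_t+\mu x_{t-1})/\alpha$, so that SGDM reads $\Delta\bw=-\nabla\ell$. For $0<\alpha\lambda<2(1+\mu)$, the roots $\zeta_1,\zeta_2$ of $\zeta^2-(1+\mu-\alpha\lambda)\zeta+\mu$ lie in the open unit disc. The solution of $\Delta x+\lambda x=f$ with $x_0=x_1=0$ is $x=K_\lambda*f$, where
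\[
K_\lambda(k)=\alpha\sum_{l=0}^{k-1}\zeta_1^l\zeta_2^{k-1-l},\qquad k\ge0,
\]
decays exponentially. Its Fourier transform is $1/(\hat\Delta+\lambda)$, where
\[
\alpha\hat\Delta(\omega)=\mathrm i(1-\mu)\sin\omega-(1+\mu)(1-\cos\omega).
\]
Define $J(k)=bK_b(k)-\ind(k=0)$. The next lemma is the only place where we use $\alpha>\alpha_\star$.

\begin{lemma}\label{lem:overshoot}
There is $\lambda>0$ with $b+2\lambda<\beta$ and $\alpha\lambda<1+\mu$ such that $G=K_\lambda-K_{2\lambda}$ satisfies $\Gamma:=b\sum_{k\ge0}G(k)(J*G)(k)>0$.
\end{lemma}

\begin{proof}
By Parseval's identity,
\[
\Gamma=\frac{b\lambda^2}{2\pi}\int_{-\pi}^{\pi}\frac{W(\omega)\,d\omega}{|\hat\Delta+\lambda|^2|\hat\Delta+2\lambda|^2},\qquad
W=\operatorname{Re}\frac{-\hat\Delta}{\hat\Delta+b}=\frac{-b\operatorname{Re}\hat\Delta-|\hat\Delta|^2}{|\hat\Delta+b|^2}.
\]
As $\omega\to0$,
\[
W(\omega)=\frac{\alpha b(1+\mu)/2-(1-\mu)^2}{\alpha^2b^2}\,\omega^2+O(\omega^4),
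\]
and the coefficient of $\omega^2$ is positive by \eqref{eq:b}. On a small interval around $0$, the integrand is thus nonnegative and tends, as $\lambda\to0$, to $W/|\hat\Delta|^4$, which is of order $\omega^{-2}$. By Fatou's lemma, the integral over this interval tends to $+\infty$. The rest of the integral stays bounded, because $\hat\Delta$ vanishes only at $0$. So $\Gamma>0$ for small $\lambda$.
\end{proof}

\paragraph{The loss.}
Fix such a $\lambda$, and put $\delta=\Gamma/6$ and $B=1+2\max\{\|K_\lambda\|_1,\|K_{2\lambda}\|_1\}$. The parameter is $\bw=(r,x^{(1)},x^{(2)},y,p)$. We write $s=x^{(1)}-x^{(2)}$ and $\bar p=p/\sqrt T$. Fix a $C^\infty$ function $\psi(r,x^{(1)},x^{(2)})$ that has compact support in $(-2B,2B)^3$ and equals $rs$ on a neighborhood of $[-B,B]^3$. Let
\[
H_\sigma(x)=\max_{|g|\le\sigma}\big(gx-g^2/2\big)
\]
be the Huber function. It is convex, $1$-smooth, $\sigma$-Lipschitz, and equal to $x^2/2$ on $[-\sigma,\sigma]$. Put $H=H_{2B}$ and $U(r)=\int_0^r\min\{x_+^2,1\}\,dx$. For an example $(\xi,\iota)\in\{-1,0,1\}\times\{0,1\}$, define
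\begin{align*}
\ell(\bw;\xi,\iota)={}&bH_{\kappa^{3/2}}(y-\kappa\psi)+\lambda H(x^{(1)})+2\lambda H(x^{(2)})+\delta\kappa^2H(r)\\
&+\delta\kappa^2H(r-\bar p)+\sqrt\kappa\,U(r)-\xi(x^{(1)}+x^{(2)})-\iota\kappa^3r .
\end{align*}
One further example $z_\circ$, used only for testing, has the loss $\ell(\bw;z_\circ)=p$.

The second line is convex. The first line is the maximum over $|g|\le\kappa^{3/2}$ of
\[
b(gy-g^2/2)-bg\kappa\psi+\lambda H(x^{(1)})+2\lambda H(x^{(2)})+\delta\kappa^2H(r).
\]
On $(-2B,2B)^3$, the Hessian of this function in $(r,x^{(1)},x^{(2)})$ is at least $(\min\{\lambda,\delta\kappa^2\}-C\kappa^{5/2})I$, which is positive definite for small $\kappa$. Off the support of $\psi$, the function is locally convex as well. So $\ell$ is convex. The first term of $\ell$ is $(b+C\kappa^2)$-smooth, so $\ell$ has smoothness at most $b+2\lambda+C\sqrt\kappa\le\beta$. Its Lipschitz constant is at most $C$, which suffices by Remark~\ref{rem:scale}.

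In the dataset $\Sc$, all examples have $\iota=0$. There are $\lfloor n/2\rfloor$ examples with each of $\xi=1$ and $\xi=-1$, and one with $\xi=0$ if $n$ is odd. The dataset $\Sc'$ is the same, except that its first example has $\iota=1$. Let $(\xi_t,\iota_t)$ be the example drawn at step $t$. The $\xi_t$ are i.i.d.\ with mean zero and variance at least $2/3$.

\paragraph{The dynamics.}
Put $h=y-\kappa rs$ and $\nu=\delta\kappa^2/T$. As long as
\begin{equation}\label{eq:zone}
|x^{(1)}_t|,|x^{(2)}_t|\le B,\qquad r_t,\bar p_t\in[0,\kappa],\qquad|h_t|\le\kappa^{3/2},
\end{equation}
all Huber functions are in their quadratic range. The update then reads $\Delta y+by=b\kappa rs$, $\Delta\bar p+\nu\bar p=\nu r$, and similarly for the other coordinates. Solving the linear equations gives
\begin{equation}\label{eq:dyn}
\begin{gathered}
x^{(1)}=K_\lambda*(\xi+b\kappa rh),\qquad x^{(2)}=K_{2\lambda}*(\xi-b\kappa rh),\\
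h=\kappa J*(rs),\qquad\bar p=\nu K_\nu*r,\qquad\Delta r=F+E,
\end{gathered}
\end{equation}
where
\[
F_t=\kappa^2\big[bs_t(J*(rs))_t-2\delta r_t\big]-\sqrt\kappa\,r_t^2,\qquad E_t=\delta\kappa^2\bar p_t+\kappa^3\iota_t .
\]
For small $\kappa$ we have $\alpha\nu\le(1-\sqrt\mu)^2$. The roots that define $K_\nu$ are then real, with $0<\zeta_2\le\sqrt\mu\le\zeta_1<1$ and $(1-\zeta_1)(1-\zeta_2)=\alpha\nu$. Hence $K_\nu\ge0$ and $\nu\sum_kK_\nu(k)=1$. Moreover,
\begin{equation}\label{eq:spring}
K_\nu(k)\ge\alpha\zeta_1^{k-1}\ge\alpha\Big(1-\frac{T\alpha\nu}{1-\sqrt\mu}\Big)\ge\frac\alpha2,\qquad1\le k\le T .
\end{equation}

Let $X_t=r_t+m(r_t-r_{t-1})$. Then
\begin{equation}\label{eq:X}
r_t=(1-\mu)\sum_{k\ge0}\mu^kX_{t-k},\qquad X_{t+1}=X_t+\eta(F_t+E_t).
\end{equation}
Fix $\rho\in(0,1)$ with $\mu\le\rho^3$ and $|J(k)|\le C\rho^{3k}$. Substituting the first identity of \eqref{eq:X} into $F_t$ gives
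\begin{equation}\label{eq:F}
F_t=\kappa^2\sum_{k\ge0}c_{t,k}X_{t-k}-\sqrt\kappa\,r_t^2,\qquad
c_{t,k}=(1-\mu)\Big(bs_t\sum_{l=0}^kJ(l)s_{t-l}\mu^{k-l}-2\delta\mu^k\Big).
\end{equation}
Under \eqref{eq:zone}, we have $|c_{t,k}|\le C\rho^{2k}$ and $\sum_kc_{t,k}=Y_t-2\delta$, where $Y_t=bs_t(J*s)_t$.

\begin{lemma}\label{lem:inv}
For small $\kappa$, every run on $\Sc$ or $\Sc'$ satisfies \eqref{eq:zone} for all $t$. In addition,
\[
0\le\rho X_{t-1}\le X_t\le\kappa,\qquad r_t\le CX_t,\qquad|F_t|\le C\kappa^{3/2}X_t,\qquad E_t\ge0 .
\]
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:zone} holds before time $t$, and that $|x^{(1)}_k|,|x^{(2)}_k|\le B$ and $0\le\rho X_{k-1}\le X_k\le\kappa$ for $k\le t$. This is true for $t=1$. By \eqref{eq:X}, $r_t\in[0,\kappa]$. By \eqref{eq:dyn}, $\bar p_t\in[0,\kappa]$ and $|h_t|\le C\kappa^2\le\kappa^{3/2}$. So \eqref{eq:zone} holds at time $t$, and $0\le E_t\le C\kappa^3$. Since $|b\kappa r_kh_k|\le C\kappa^4\le1$ for $k\le t$, we get $|x^{(1)}_{t+1}|,|x^{(2)}_{t+1}|\le B$.

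From $X_{t-k}\le\rho^{-k}X_t$, \eqref{eq:X}, and \eqref{eq:F}, we obtain $r_t\le CX_t$ and $|F_t|\le C\kappa^{3/2}X_t$. Therefore
\begin{equation}\label{eq:slow}
X_{t+1}\ge(1-C\kappa^{3/2})X_t\ge\rho X_t .
\end{equation}
It remains to show that $X_{t+1}\le\kappa$. We have $|F_k+E_k|\le C\kappa^{5/2}$ for $k\le t$. Hence $|X_{t+1}-X_t|$ and $|X_t-r_t|=m|r_t-r_{t-1}|$ are both at most $C\kappa^{5/2}$. If $X_t\le\kappa/2$, we are done. Otherwise $r_t\ge\kappa/4$, so $F_t+E_t\le C\kappa^3-\kappa^{5/2}/16\le0$ and $X_{t+1}\le X_t$.
\end{proof}

On $\Sc$, Lemma~\ref{lem:inv} and \eqref{eq:X} show by induction that $X_t=r_t=p_t=0$ for all $t$. On $\Sc'$, let $\tau$ be the first step with $\iota_\tau=1$. Then $X_t=0$ for $t\le\tau$, $X_{\tau+1}=\eta\kappa^3$, and $0<X_t\le\kappa$ for all $t>\tau$.

\paragraph{The time average of $r$.}
Consider a run on $\Sc'$ with $\tau\le T/2$. Let $e_t=1-X_{t-1}/X_t$ for $t>\tau$, and $e_t=0$ otherwise. Then $e_{\tau+1}=1$. For $t\ge\tau+2$, \eqref{eq:slow} gives $-C\kappa^{3/2}\le e_t\le\ln(X_t/X_{t-1})$. The logarithms telescope to at most $\ln(1/(\eta\kappa^2))$, so
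\begin{equation}\label{eq:var}
\sum_{t\le T}|e_t|\le C_\kappa+C\kappa^{3/2}T .
\end{equation}
For $t>\tau$, we have
\[
\Big|\frac{X_{t-k}}{X_t}-1\Big|\le\sum_{l=0}^{k-1}|e_{t-l}|\frac{X_{t-l}}{X_t}\le\sum_{l=0}^{k-1}\rho^{-l}|e_{t-l}| .
\]
Inserting this into \eqref{eq:F} and using $r_t\le CX_t$ yields
\[
\frac{F_t}{X_t}\ge\kappa^2\Big(Y_t-2\delta-C\sum_{l\ge0}\rho^l|e_{t-l}|\Big)-Cr_t .
\]
Since $E_t\ge0$ and $|F_t|/X_t\le C\kappa^{3/2}$, we also have $\ln(X_{t+1}/X_t)\ge\eta F_t/X_t-C\kappa^3$. We sum this over $\tau<t\le T$. The left side sums to at most $C_\kappa$, so \eqref{eq:var} gives
\begin{equation}\label{eq:path}
C\sum_{t=1}^Tr_t\ge\eta\kappa^2\sum_{t=\tau+1}^T(Y_t-2\delta)-C\kappa^3T-C_\kappa .
\end{equation}

By \eqref{eq:dyn}, $|s_t-(G*\xi)_t|\le C\kappa^4$. Hence $Y_t$ differs from $b(G*\xi)_t(J*G*\xi)_t$ by at most $C\kappa^4$. Let $\E_\tau$ denote expectation given the draws up to the stopping time $\tau$. Under this conditioning, $\xi_{\tau+1},\xi_{\tau+2},\ldots$ are still i.i.d.\ with mean zero and variance at least $2/3$. Because $G$ and $J*G$ decay exponentially, $\E_\tau[b(G*\xi)_t(J*G*\xi)_t]$ equals $\Gamma\operatorname{Var}(\xi_1)\ge4\delta$ up to an error that is exponentially small in $t-\tau$. Therefore
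\[
\sum_{t=\tau+1}^T\E_\tau[Y_t-2\delta]\ge2\delta(T-\tau)-C-C\kappa^4T\ge\delta T-C-C\kappa^4T .
\]
With \eqref{eq:path}, this gives $C\,\E_\tau[\sum_{t\le T}r_t]\ge(\eta\delta\kappa^2-C\kappa^3)T-C_\kappa$. We now fix $\kappa$ small enough for all the steps above and for the coefficient of $T$ to be positive. There are then $c_1>0$ and $T_0\ge2$ such that $\E_\tau[\sum_{t\le T}r_t]\ge c_1T$ whenever $T\ge T_0$ and $\tau\le T/2$.

\paragraph{The stability gap.}
By \eqref{eq:dyn} and \eqref{eq:spring}, every run on $\Sc'$ satisfies
\[
p_{T+1}=\sqrt T\,\nu\sum_{t=1}^TK_\nu(T+1-t)\,r_t\ge\frac{\alpha\delta\kappa^2}{2\sqrt T}\sum_{t=1}^Tr_t\ge0 .
\]
The event $\tau\le T/2$ has probability $1-(1-1/n)^{\lfloor T/2\rfloor}\ge\frac16\min\{1,T/n\}$. Since $p_{T+1}=0$ on $\Sc$, testing on $z_\circ$ gives
\[
\epsilon_s\ge\frac{\alpha\delta\kappa^2c_1}{12}\min\Big\{1,\frac Tn\Big\}\sqrt T,
\]
which completes the proof. \qed

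\begin{thebibliography}{99}

\bibitem[Amir et~al.(2021)]{Amir}
I.~Amir, T.~Koren, and R.~Livni. SGD generalizes better than GD (and regularization doesn't help). In \emph{COLT}, 2021.

\bibitem[Attia and Koren(2021)]{Attia}
A.~Attia and T.~Koren. Algorithmic instabilities of accelerated gradient descent. In \emph{NeurIPS}, 2021.

\bibitem[Bassily et~al.(2020)]{Bassily}
R.~Bassily, V.~Feldman, C.~Guzm\'an, and K.~Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In \emph{NeurIPS}, 2020.

\bibitem[Bousquet and Elisseeff(2002)]{Bousquet}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.

\bibitem[Chen et~al.(2018)]{Chen}
Y.~Chen, C.~Jin, and B.~Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.

\bibitem[Feldman(2016)]{Feldman}
V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NeurIPS}, 2016.

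\bibitem[Ghadimi et~al.(2015)]{Ghadimi}
E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson. Global convergence of the heavy-ball method for convex optimization. In \emph{European Control Conference}, 2015.

\bibitem[Hardt et~al.(2016)]{Hardt}
M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.

\bibitem[Lei et~al.(2026)]{LWY}
Y.~Lei, Z.~Wang, and X.~Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.

\bibitem[Lei and Ying(2020)]{LeiYing}
Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In \emph{ICML}, 2020.

\bibitem[Lessard et~al.(2016)]{Lessard}
L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM Journal on Optimization}, 26(1):57--95, 2016.

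\bibitem[Li and Daescu(2026)]{LiD}
D.~Li and D.~Daescu. A unified Lyapunov-IQC framework for uniform stability of smooth quadratic first-order accelerated optimizers. arXiv:2605.08488, 2026.

\bibitem[Nesterov(2004)]{Nesterov}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Polyak(1964)]{Polyak}
B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Computational Mathematics and Mathematical Physics}, 4(5):1--17, 1964.

\bibitem[Ramezani-Kebrya et~al.(2024)]{RK}
A.~Ramezani-Kebrya, K.~Antonakopoulos, V.~Cevher, A.~Khisti, and B.~Liang. On the generalization of stochastic gradient descent with momentum. \emph{JMLR}, 25(22):1--56, 2024. arXiv:1809.04564.

\bibitem[Schliserman et~al.(2024)]{SSK}
M.~Schliserman, U.~Sherman, and T.~Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv preprint, 2024.

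\bibitem[Shalev-Shwartz et~al.(2010)]{SSSS}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 11:2635--2670, 2010.

\bibitem[Stoudenmire and Schwab(2016)]{SS}
E.~M. Stoudenmire and D.~J. Schwab. Supervised learning with tensor networks. In \emph{NeurIPS}, 2016.

\bibitem[Sutskever et~al.(2013)]{Sutskever}
I.~Sutskever, J.~Martens, G.~Dahl, and G.~Hinton. On the importance of initialization and momentum in deep learning. In \emph{ICML}, 2013.

\bibitem[Ugrinovskii et~al.(2022)]{UPS}
V.~Ugrinovskii, I.~R. Petersen, and I.~Shames. Global convergence and asymptotic optimality of the heavy ball method for a class of non-convex optimization problems. arXiv:2202.02914, 2022.

\bibitem[Vansover-Hager et~al.(2025)]{VKL}
S.~Vansover-Hager, T.~Koren, and R.~Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

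\bibitem[Yan et~al.(2018)]{Yan}
Y.~Yan, T.~Yang, Z.~Li, Q.~Lin, and Y.~Yang. A unified analysis of stochastic momentum methods for deep learning. In \emph{IJCAI}, 2018.

\bibitem[Zhang et~al.(2021)]{Zhang}
Y.~Zhang, W.~Zhang, S.~Bald, V.~Pingali, C.~Chen, and M.~Goswami. Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274, 2021.

\end{thebibliography}

\end{document}
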